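# A Size-Change Principle for the Completeness of Resolution with Co-Facts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolution for logic programs with co-facts is sound for their declarative semantics, and is known to compute exactly the answers that have a regular proof. We give a syntactic condition, checkable in polynomial time, under which it is complete for the unrestricted declarative semantics: every goal with a true ground instance succeeds, and every correct answer is a limit of computed ones. The condition applies to *structural* programs over a finite signature, whose heads repeat no variable and whose recursive calls build no new terms from head variables. It requires that at most one argument descend along each cycle of calls, and it limits branching recursion. Arguments that only carry subterms of rational inputs are exempt. We then classify the classes of structural programs specified by size-change graphs, both with linear and with arbitrary recursion. In each class, either resolution is complete, or the existence of a correct answer is $\Sigma^1_1$-complete, so that no sound semi-decision procedure is complete.

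## 1 Introduction

In coinductive logic programming [15], both terms and proofs may be infinite. Co-facts, introduced by Ancona, Dagnino and Zucca [1], specify which infinite proofs are acceptable: every atom in the proof must also have a finite proof in which co-facts count as facts. Consider this program on lists of digits, whose last line is a co-fact.

```
incl([],_).
incl([X|L],M)     :- find(X,M,L,M).
find(d,[d|_],L,M) :- incl(L,M).       % one clause for each digit d
find(X,[_|K],L,M) :- find(X,K,L,M).
.incl(_,_)
```

The scan of the first list may go on forever, but each search in the second list must end. So `incl(l,m)` holds when every element of `l` occurs in `m`, whether the lists are finite or infinite.

The main theorem of [1] states that a resolution procedure based on loop detection is sound for this semantics. No effective sound procedure is complete for all programs [3], and [1] ends by asking for classes of programs on which its procedure is also complete.

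Dagnino, Ancona and Zucca [8] later proved that resolution computes exactly the answers supported by a *finite* comodel, that is, by a regular proof. This settles goals from which only finitely many ground atoms can be reached. It leaves open when other true goals have such a proof. If a goal contains unknown lists, or a clause guesses a term through a local variable, uncountably many atoms may be reachable. Such a goal may have solutions none of which has a regular proof.

We answer the question of [1] using size-change graphs. The size-change principle for termination [12] asks that *at least* one argument descend along each idempotent cycle of calls. For completeness, the relevant condition is that *at most* one does. We prove two results.

- **Completeness (Theorem 3.1).** Suppose a structural program satisfies this condition and a restriction on branching recursion. Then the unchanged resolution procedure of [1] is complete for the full declarative semantics, for arbitrary goals. The theorem allows co-clauses as well as co-facts, and arguments declared as rational inputs are exempt from the conditions.
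- **Dichotomy (Theorem 3.2).** For every finite system of size-change graphs, we determine whether resolution is complete on all structural programs that conform to it. We do so for linear and for arbitrary recursion. Whenever resolution is incomplete on such a class, the existence of a correct answer is $\Sigma^1_1$-complete there. Thus resolution is complete on each of these classes on which any sound effective procedure is.

Sect. 2 fixes the two semantics, and Sect. 3 states the results. Sect. 4 proves completeness and Sect. 5 the dichotomy. Related work is discussed in Sect. 6.

## 2 Co-facts and resolution

Each program comes with a finite signature containing at least one function symbol. Ground terms and atoms are finite or infinite trees. We write $t|_w$ for the subterm of $t$ at node $w$, and $|w|$ for the depth of $w$. A term is *rational* if it has finitely many distinct subterms. Two terms *agree up to depth $d$* if they have the same nodes and labels at all depths less than $d$.

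**Declarative semantics.** A *program* $\langle P,C\rangle$ consists of two finite sets of definite clauses, built from finite atoms. The members of $C$ are *co-clauses*, or *co-facts* when their body is empty. Unless $P$ is specified, "clause" refers to $P\cup C$.

Let $\mathit{Ind}$ be the set of ground atoms with a finite proof tree in $P\cup C$. A set $J$ of ground atoms is a *comodel* if each of its members is the head of a ground instance of a clause of $P$ whose body lies in $J$. It is *bounded* if $J\subseteq\mathit{Ind}$. The declarative semantics $\mathit{Gen}$ is the largest bounded comodel [1, 2].

A *goal* $\langle G\,\Box\,E\rangle$ consists of a finite sequence $G$ of finite atoms and a finite set $E$ of equations between finite terms. An *answer* is a ground substitution $\theta$ for the variables of the goal that solves $E$. It is *correct* if $G\theta\subseteq\mathit{Gen}$.

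**Operational semantics.** For atoms $A,B$ with the same predicate, let $E^{A=B}$ be the set of equations between their corresponding arguments. The judgment $S\vdash\langle G\,\Box\,E\rangle\Rightarrow E'$ of [1] is defined inductively by three rules. All sets of equations must be solvable over possibly infinite terms.

- **(co-empty)** $S\vdash\langle\varepsilon\,\Box\,E\rangle\Rightarrow E$.
- **(co-step)** Let $H\leftarrow\bar B$ be a fresh renaming of a clause of $P$. From $S\cup\{A\}\vdash\langle\bar B\,\Box\,E_1\cup E^{A=H}\rangle\Rightarrow E_2$ and $S\vdash\langle G_1,G_2\,\Box\,E_2\rangle\Rightarrow E_3$, infer $S\vdash\langle G_1,A,G_2\,\Box\,E_1\rangle\Rightarrow E_3$.
- **(co-hyp)** Let $B\in S$, and suppose SLD resolution of $\langle A\,\Box\,E_1\cup E^{A=B}\rangle$ in $P\cup C$ succeeds with equations $E_2$. From $S\vdash\langle G_1,G_2\,\Box\,E_2\rangle\Rightarrow E_3$, infer $S\vdash\langle G_1,A,G_2\,\Box\,E_1\rangle\Rightarrow E_3$.

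An answer is *computed* if it extends to a solution of some $E'$ with $\emptyset\vdash\langle G\,\Box\,E\rangle\Rightarrow E'$. The following known result includes the soundness theorem of [1]. Appendix A gives a short proof for the rules above.

**Theorem 2.1 ([8]).** *An answer $\theta$ to $\langle G\,\Box\,E\rangle$ is computed if and only if $G\theta$ is contained in a finite bounded comodel.*

We say that resolution is *complete* for a program if every goal with a correct answer has a computed answer. One cannot ask that every correct answer be computed. For instance, no finite comodel contains `incl(l,l)` when `l` is an infinite list that is not eventually periodic.

## 3 Size-change conditions

**Structural programs.** The *components* of a program are the strongly connected components of its predicate call graph, formed from all clauses of $P\cup C$. A body atom is a *recursive call* if its predicate is in the component of the head. A variable of a clause is *local* if it does not occur in the head. A program is *structural* if, in each clause:

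- **(S1)** no variable occurs twice in the head;
- **(S2)** each argument of a recursive call either contains no head variable or is a subterm of an argument of the head.

Local variables are allowed, and non-recursive calls and goals are unrestricted.

**Diagrams.** A *size-change graph* from arity $n$ to arity $m$ is a set of arcs $i\to j$, with $1\le i\le n$ and $1\le j\le m$. Each arc is *weak* or *strict*, and at most one arc enters each $j$. A *diagram* is a finite directed multigraph whose nodes have arities and whose edges carry size-change graphs of the matching arities.

A *position* is a pair $(a,i)$, where $a$ is a node and $i$ is one of its argument indices. A *thread* is a sequence of consecutive arcs along a path. It is *strict* if it contains a strict arc. Two threads along one path that start at different positions never meet.

The diagram of a structural program has the predicates as nodes and one edge for each recursive call. This edge has an arc $i\to j$ when argument $j$ of the call contains a variable of argument $i$ of the head. The arc is weak if the two arguments coincide, and strict otherwise.

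We use two properties of diagrams.

- A diagram is **safe** if no closed path carries two strict threads that start at different positions and each return to their own starting position.
- A set $W$ of positions is *self-supporting* if, for each $\alpha\in W$, another position of the same node belongs to $W$, and some strict thread from $\alpha$ stays within $W$. The **core** is the largest self-supporting set, that is, the union of all of them.

The positions on two threads that violate safety form a self-supporting set. Hence a diagram with empty core is safe.

A predicate is *wide* if one of its positions is in the core. A program is **tame** if it is structural, its diagram is safe, and no clause has two recursive calls to wide predicates.

Tameness can be checked in polynomial time. The core is obtained by repeatedly deleting positions that fail one of the two requirements. For safety, form the graph on triples $(a,i,j)$, $i\ne j$, whose edges follow two arcs of one size-change graph. Safety fails exactly when some strongly connected component contains an edge whose first arc is strict and an edge whose second arc is strict.

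**Inputs.** We may declare some argument positions to be *inputs*, subject to one requirement: in every clause, each input argument of a body atom is ground or is a subterm of an input argument of the head. The *residual* program is obtained by deleting all input arguments and treating the variables that occurred in them as distinct constants. If no inputs are declared, the residual is the program itself.

**Theorem 3.1 (Completeness).** *Consider a program, with a possibly empty set of inputs, whose residual is tame. Let $\theta$ be a correct answer to $\langle G\,\Box\,E\rangle$ such that all input arguments in $G\theta$ are rational. Then, for each $d$, there is a computed answer $\theta'$ such that, for every variable $X$ of the goal:*

1. *$X\theta'$ is rational and agrees with $X\theta$ up to depth $d$;*
2. *$X\theta'=X\theta$ if $X\theta$ is rational.*

*In particular, resolution is complete for every tame program, and for such a program an answer with rational values is correct if and only if it is computed.*

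**Examples.** The program of Sect. 1 is tame. Each clause has at most one recursive call. A closed path using only the last rule shortens only `K`. Any other closed path discards `K`, and its only strict returning thread is that of `L`. The core of this program is not empty.

The predicates `all_pos`, `member` and `max` of [1] are also covered, once numbers range over a finite set and the built-ins are tabulated as facts. If the lists are declared inputs, the residual is tame without any change to the clauses. For unknown lists, replace each clause whose head repeats a numeric variable by its instances for that variable. The resulting program is structural with empty core, so the theorem applies to all goals.

**Classes of programs.** A structural program *conforms* to a diagram $\Gamma$ if there is an arity-preserving map $\pi$ from its recursive predicates to the nodes of $\Gamma$ with the following property. For each recursive call from $p$ to $q$, some edge $\pi(p)\to\pi(q)$ has all the arcs of the call, and the strict arcs of the call are strict on that edge. Thus $\Gamma$ says where data may flow and where it may descend.

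Let $\mathsf{Str}(\Gamma)$ be the class of structural programs conforming to $\Gamma$. Let $\mathsf{Lin}(\Gamma)$ be the subclass with at most one recursive call per clause. The *answer problem* for a class asks whether a given goal has a correct answer in a given program of the class.

**Theorem 3.2 (Dichotomy).** *Let $\Gamma$ be any diagram.*

1. *If $\Gamma$ is safe, resolution is complete for all programs in $\mathsf{Lin}(\Gamma)$. Otherwise the answer problem for $\mathsf{Lin}(\Gamma)$ is $\Sigma^1_1$-complete.*
2. *If $\Gamma$ has empty core, resolution is complete for all programs in $\mathsf{Str}(\Gamma)$. Otherwise the answer problem for $\mathsf{Str}(\Gamma)$ is $\Sigma^1_1$-complete.*

*Both lower bounds hold already for programs whose co-clauses are all co-facts.*

We will use the following observation twice. The map $\pi$ sends violations of safety to violations of safety, and self-supporting sets to self-supporting sets. Therefore:

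> (∗) If a program conforms to $\Gamma$, then $\pi$ maps its core into the core of $\Gamma$. If moreover $\Gamma$ is safe, so is the diagram of the program.

## 4 Completeness proof

We first derive Theorem 3.1 from two auxiliary theorems, and then prove them.

To handle inputs, fix a finite set $D$ of ground terms that is closed under subterms. In a program *over $D$*, elements of $D$ may occur as leaves of the terms in clauses. The declarative semantics and the notions of structural and tame program are unchanged. Let $h$ bound the depth of the nodes of all head arguments, with elements of $D$ counted as leaves.

A *congruence* is an equivalence on ground terms that is preserved by the function symbols. It *saturates* a set of atoms if replacing arguments by equivalent terms preserves membership. It is *adequate* for a program over $D$ if it has finite index, each element of $D$ is alone in its class, and it saturates both $\mathit{Ind}$ and $\mathit{Gen}$.

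**Theorem 4.1 (Finite index).** *Every tame program over $D$ has an adequate congruence.*

**Theorem 4.2 (Finite comodels).** *Suppose a structural program over $D$ has an adequate congruence. For every finite set $F\supseteq D$ of ground terms and every $d$, there is a map $r\mapsto\hat r$ from $F$ to rational ground terms such that:*

1. *$\hat r$ agrees with $r$ up to depth $d$, and $\hat r=r$ for $r\in D$;*
2. *if $r=f(r_1,\dots,r_k)$ with $r,r_1,\dots,r_k\in F$, then $\hat r=f(\hat r_1,\dots,\hat r_k)$;*
3. *one finite bounded comodel contains all atoms $p(\hat r_1,\dots,\hat r_n)$ such that $r_1,\dots,r_n\in F$ and $p(r_1,\dots,r_n)\in\mathit{Gen}$.*

*Proof of Theorem 3.1.* Let $F_0$ consist of the terms $t\theta$, where $t$ ranges over all subterms occurring in $G$ or $E$. Let $D$ be the closure under subterms of the rational members of $F_0$ and the ground terms of the program.

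For each predicate $p$ and each tuple $\bar n$ of input values from $D$, introduce a predicate $p_{\bar n}$ that takes the remaining arguments. In each clause, instantiate the variables of the input arguments in every way that puts the head inputs in $D$. The body inputs are then in $D$ too, so the instance can be written with the new predicates. This gives a finite program over $D$.

The ground clauses of the new program correspond exactly to the original ground clauses with head inputs in $D$. Hence the translation $p(\bar n,\bar t)\leftrightarrow p_{\bar n}(\bar t)$ preserves $\mathit{Ind}$, comodels and $\mathit{Gen}$, restricted to atoms with inputs in $D$.

Each recursive call of the new program comes from a recursive call of the residual with the same size-change graph. So the new program is structural and conforms to the diagram of the residual. By (∗), it is tame.

Apply Theorems 4.1 and 4.2 with $F=F_0\cup D$, and put $X\theta'=\widehat{X\theta}$. By item 2, $t\theta'=\widehat{t\theta}$ for every subterm $t$ of the goal. Thus $\theta'$ solves $E$. By item 1, it leaves the input arguments unchanged and has the two required properties. By item 3, $G\theta'$ lies in a finite bounded comodel of the original program. Theorem 2.1 shows that $\theta'$ is computed. ∎

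### 4.1 Runs in a safe diagram

Call a set of tuples of ground terms *decomposable* if it is a finite union of Cartesian products.

In this subsection, every tuple has an extra coordinate $0$ with a single dummy value. We represent a size-change graph $g$ from $n$ to $m$ by a map and a set:

- The map $g:\{0,\dots,m\}\to\{0,\dots,n\}$ sends $j$ to the source of the arc entering $j$, or to $0$ if there is none. In particular $g(0)=0$.
- The *kept* indices are $0$ and the targets of weak arcs.

The composite $gg'$ has the map $j\mapsto g(g'(j))$. It keeps $j$ when $g'$ keeps $j$ and $g$ keeps $g'(j)$. The graph of a path is the composite of the graphs of its edges.

A *$g$-box* is a relation between tuples $\bar x$ and $\bar y$ of the form
$$\bigwedge_{i=0}^{n}R_i\big(x_i,(y_j)_{g(j)=i}\big),$$
where $R_i$ implies $y_j=x_i$ for each kept $j$ with $g(j)=i$. The factors $R_i$ are otherwise arbitrary. A *$g$-relation* is a finite union of $g$-boxes.

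The composite of a $g$-box and a $g'$-box is a $gg'$-box, since the quantifiers over the intermediate tuple split along the fibres of $g$. For the same reason, the preimage of a decomposable set under a $g$-relation is decomposable.

**Lemma 4.3.** *Let $e$ be the graph of a closed path in a safe diagram, with $ee=e$, and let $R$ be an $e$-relation. Then the transitive closure $R^+$ is an $e$-relation. Moreover, the set $R^\omega$ of tuples that start an infinite $R$-chain is decomposable.*

*Proof.* Write $R$ as a finite union of boxes $R^c$. Let $M=\{i\mid e(i)=i\}$. Since $e$ is idempotent, $M$ is the image of $e$. So for $j\notin M$, the factor $R^c_j$ is a condition on $x_j$ alone. An index of $M$ that is not kept carries a strict returning thread, so by safety there is at most one.

For $i\in M$, define $Q_i^{cc'}(x,y)$ to hold if there is a family $(y_j)_{e(j)=i}$ with $y_i=y$ such that $R^c_i(x,(y_j)_{e(j)=i})$ holds, and $R^{c'}_j(y_j)$ holds for each $j\ne i$ with $e(j)=i$. All these $j\neq i$ lie outside $M$.

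Fix a word $c_1\cdots c_k$ and eliminate the intermediate coordinates outside $M$. The $e$-box $R^{c_1}\cdots R^{c_k}$ then has the following factors:

- for $i\notin M$, the factor $R_i^{c_1}$;
- for $i\in M$, the composite $Q_i^{c_1c_2}\cdots Q_i^{c_{k-1}c_k}R_i^{c_k}$.

If $i\in M$ is kept, each $Q_i^{cc'}$ is contained in the identity. Composing such relations amounts to intersecting them. So the factor at $i$ depends only on $c_k$ and on the *set* of adjacent pairs of the word.

Group the words by first letter, last letter and set of adjacent pairs. There are finitely many groups. The boxes in a group agree in all factors except possibly the one at the non-kept index of $M$, so their union is a box. This proves the first claim.

A tuple $\bar x$ starts an infinite chain along $c_1c_2\cdots$ exactly when $R_i^{c_1}(x_i)$ holds for $i\notin M$, and $x_i$ starts an infinite chain along $Q_i^{c_1c_2},Q_i^{c_2c_3},\dots$ for $i\in M$. These conditions define a Cartesian product. Grouping infinite words by first letter and set of adjacent pairs proves the second claim in the same way. ∎

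Suppose each edge of a diagram, with graph $g$, is given a $g$-relation. A *run* is a path together with a tuple at each visited node, such that consecutive tuples satisfy the relation of the edge between them.

We use Simon's factorization forest theorem [14]. It says that, for every morphism from a free semigroup to a finite semigroup, there is a bound $k$ such that every word has a factorization tree of height at most $k$. In this tree the leaves are the letters of the word, and each inner node is the concatenation of its children. An inner node either has two children, or all its children have the same idempotent image.

**Lemma 4.4.** *Suppose the diagram is safe, and each node $b$ is given a decomposable set $Z_b$. At each node, the tuples that start a finite run ending at some node $b$ with a tuple in $Z_b$ form a decomposable set. So do the tuples that start an infinite run.*

*Proof.* The *type* of a nonempty path consists of its source, graph and target. Types form a finite semigroup once we add a zero for sequences of edges that are not paths. Let $R_s$ be the union of the composite relations of all paths of type $s$.

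Let $R_s^{(0)}$ be the union of the relations of the edges of type $s$, and put
$$R_s^{(k+1)}=R_s^{(k)}\ \cup\bigcup_{s=s's''}R_{s'}^{(k)}R_{s''}^{(k)}\ \cup\ \big(R_s^{(k)}\big)^+,$$
where the last term is present only if $s$ is idempotent. By Lemma 4.3 and induction, $R_s^{(k)}$ is a $g$-relation, where $g$ is the graph of $s$. It is contained in $R_s$, and it includes the relation of every path of type $s$ with a factorization tree of height at most $k$. By Simon's theorem, $R_s=R_s^{(k)}$ for large $k$.

At a node $a$, the first set in the statement is the union of $Z_a$ and the preimages of the sets $Z_b$ under the relations $R_s$, for types $s$ from $a$ to $b$. So it is decomposable.

By Ramsey's theorem, an infinite path splits into a nonempty prefix followed by infinitely many blocks of a single idempotent type. Hence the second set is the union of the preimages of $(R_{s'})^\omega$ under $R_s$, where $s$ starts at $a$ and $s'$ is an idempotent type at the target of $s$. It is decomposable by Lemma 4.3. ∎

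### 4.2 Finite index

We build the congruence one component at a time, treating callees before callers. We do this first for $I=\mathit{Ind}$ and then for $I=\mathit{Gen}$. The *relevant* clauses are those of $P\cup C$ in the first pass, and those of $P$ in the second.

Fix a component $K$. Assume we have a congruence $\equiv$ of finite index such that:

- each element of $D$ is alone in its class;
- $\equiv$ saturates the atoms of $I$ whose predicates are in earlier components;
- if $I=\mathit{Gen}$, then $\equiv$ saturates all of $\mathit{Ind}$.

In this subsection, positions are those of the predicates of $K$. For a position $\alpha=(p,i)$, write $s\sim_\alpha t$ if exchanging $s$ and $t$ as argument $i$ of $p$ never affects membership in $I$. Let $I_p=\{\bar t\mid p(\bar t)\in I\}$.

If $I_p$ is decomposable, every $\sim_{(p,i)}$ has finite index. Conversely, suppose all of them except possibly one have finite index. Fixing a class at each of the other positions determines the set of admissible values at the remaining one, so $I_p$ is decomposable.

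Call $s$ and $t$ *alike* if they have the same nodes and labels at depths at most $h$, and $s|_w\equiv t|_w$ for all $|w|\le h$. This equivalence has finite index.

**Lemma 4.5 (Replacement).** *Let $V$ be a set of positions, and let $s,t$ be alike. Suppose that, for every arc $\alpha\to\beta$ with $\alpha\in V$:*

- *if the arc is strict, then $s|_w\sim_\beta t|_w$ whenever $1\le|w|\le h$;*
- *if the arc is weak and $\beta\notin V$, then $s\sim_\beta t$.*

*Then $s\sim_\alpha t$ for all $\alpha\in V$.*

*Proof.* Write $A\rightsquigarrow A'$ if $A'$ is obtained from $A$ by replacing the argument $s$ with $t$ at zero or more positions of $V$. By symmetry, it suffices to show that $A\in I$ and $A\rightsquigarrow A'$ imply $A'\in I$.

Let the predicate of $A$ be in $K$, and let $A=H\theta$ for a relevant clause $H\leftarrow\bar B$ with $\bar B\theta\subseteq I$. Since $s,t$ are alike, (S1) gives $\theta'$ with $A'=H\theta'$, with $\theta'=\theta$ on local variables, and with $X\theta'\equiv X\theta$ for all $X$. Leaves from $D$ still match, because their classes are singletons. Non-recursive body atoms therefore remain in $I$ under $\theta'$.

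Now let $B$ be a recursive call. By (S2) and the hypotheses, $B\theta'$ arises from $B\theta$ by two kinds of change, made at disjoint positions. The first kind is a $\rightsquigarrow$-change. The second replaces an argument at a position $\beta$ by a $\sim_\beta$-equivalent one, and so preserves membership in $I$.

If $I=\mathit{Ind}$, use induction on the height of a proof tree of $A$, taking the clause at its root. Make the changes of the first kind using the induction hypothesis, and then those of the second kind. This gives $B\theta'\in I$ for each recursive call, and hence $A'\in I$.

If $I=\mathit{Gen}$, let $J=\{A'\mid A\rightsquigarrow A'\text{ for some }A\in\mathit{Gen}\}$, which contains $\mathit{Gen}$. Making the changes in the opposite order shows that $B\theta'\in J$. So $J$ is a comodel. It is bounded because $s\equiv t$ and $\equiv$ saturates $\mathit{Ind}$. Hence $J\subseteq\mathit{Gen}$. ∎

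**Lemma 4.6.** *The set $I_p$ is decomposable for every $p\in K$.*

*Proof.* **Predicates that are not wide.** Let $W$ be the set of positions $\alpha$ for which $\sim_\alpha$ has infinite index. We show that $W$ is self-supporting, and hence contained in the core.

As noted above, no predicate has exactly one position in $W$. Suppose that no strict thread from some $\alpha\in W$ stays within $W$. Let $V$ consist of $\alpha$ and the positions reachable from it by threads within $W$. An arc with source in $V$ then either is weak with target in $V$, or has its target outside $W$.

By Lemma 4.5, $s\sim_\alpha t$ holds whenever $s,t$ are alike and $s|_w\sim_\beta t|_w$ for all $|w|\le h$ and all $\beta\notin W$. These conditions define an equivalence of finite index, which contradicts $\alpha\in W$. So $W$ is contained in the core, and $I_p$ is decomposable for every $p$ that is not wide.

**Wide predicates.** Consider a relevant clause whose head predicate is wide and in $K$. By tameness, it has at most one recursive call to a wide predicate, which we call its *main call*. Partition its variables into blocks: block $i\ge1$ consists of those in head argument $i$, and block $0$ of the local variables.

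Call a ground substitution *admissible* for the clause if it puts all body atoms other than the main call in $I$ and, when $I=\mathit{Gen}$, also puts the head in $\mathit{Ind}$. The admissible substitutions form a finite union of products over the blocks, for two reasons:

- The conditions on the head and on non-recursive calls depend only on the $\equiv$-classes of the values of the variables.
- Every remaining call has a decomposable predicate, and each of its arguments uses variables from a single block.

Head argument $i$ depends only on block $i$. If there is a main call, with graph $g$, its argument $j$ depends only on block $g(j)$, and equals head argument $g(j)$ when $j$ is kept. Hence the admissible substitutions define a $g$-relation between the arguments of the head and those of the main call. If there is no main call, they define a decomposable set of head tuples. Let $Z_p$ be the union of the latter sets over the clauses for $p$.

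The wide predicates of $K$ and the main calls form a safe diagram with a relation on each edge. By following main calls in a finite proof tree, we see that $p(\bar x)\in\mathit{Ind}$ implies that $\bar x$ starts a finite run ending in some $Z_q$. The converse holds because $\mathit{Ind}$ is closed under the clauses.

In the second pass, $p(\bar x)\in\mathit{Gen}$ holds exactly when $\bar x$ starts such a finite run or an infinite run. The run exists because $\mathit{Gen}$ is a bounded comodel. Conversely, adding the atoms of such a run to $\mathit{Gen}$ gives a bounded comodel. In both passes, Lemma 4.4 shows that $I_p$ is decomposable. ∎

*Proof of Theorem 4.1.* Start with the equivalence that puts each element of $D$ in its own class and all other terms in one class. It is a congruence because $D$ is closed under subterms.

To process a component $K$, define $s\equiv't$ to hold if $s,t$ are alike and $s|_w\sim_\beta t|_w$ for all $|w|\le h$ and all positions $\beta$. This equivalence refines $\equiv$ and saturates the atoms of $I$ with predicate in $K$. By Lemma 4.6, it has finite index.

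It remains to show that $\equiv'$ is a congruence. Let $s=f(s_1,\dots,s_k)$ and $t=f(t_1,\dots,t_k)$ with $s_i\equiv't_i$. Then $s,t$ are alike, and $s|_w\sim_\beta t|_w$ for all $\beta$ and all $1\le|w|\le h$. Lemma 4.5, with $V$ the set of all positions, gives $s\sim_\beta t$ as well. So $s\equiv't$.

After both passes over all components, the congruence is adequate. ∎

### 4.3 Finite comodels

Say that $t$ is *$d$-close* to $s$ if they agree up to depth $d$, and $t|_w=s|_w$ whenever $|w|<d$ and $s|_w\in D$. For $d\ge1$, this relation is preserved by function symbols: if $f(\bar s)\in D$, then all $s_i$ are in $D$ and are unchanged.

**Lemma 4.7.** *In a structural program over $D$, for each $A\in\mathit{Ind}$ there is $d$ such that replacing the arguments of $A$ by $d$-close terms gives an atom of $\mathit{Ind}$.*

*Proof.* Use induction on a finite proof tree, whose root is an instance $H\theta\leftarrow\bar B\theta$. Let $d\ge1$ work for all body atoms. If the arguments of $A'$ are $(d+h)$-close to those of $H\theta$, then (S1) gives $\theta'$ with $A'=H\theta'$ and each $X\theta'$ $d$-close to $X\theta$. We take $\theta'=\theta$ on local variables. Then $\bar B\theta'\subseteq\mathit{Ind}$, so $A'\in\mathit{Ind}$. ∎

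*Proof of Theorem 4.2.* Let $\equiv$ be adequate. Enlarge $F$ so that it contains a chosen representative $\mathrm{rep}(t)$ of the class of each term $t$.

**Choice of depth.** Write $s\le t$ if replacing one occurrence of $s$ by $t$, at any depth in an atom of $\mathit{Ind}$, always gives an atom of $\mathit{Ind}$.

For a ground atom $A[\,]$ with one hole, the set $\{t\mid A[t]\in\mathit{Ind}\}$ is a union of $\equiv$-classes. So only finitely many such sets exist. By Lemma 4.7, each one that contains $s$ also contains all terms $d$-close to $s$, for some $d$. We can therefore increase $d$ so that $d\ge1$ and
$$r\le t\quad\text{whenever }r\in F\text{ and }t\text{ is }d\text{-close to }r.\tag{1}$$

**The rational terms.** Take a variable $X_r$ for each $r\in F$, and define a finite term $t_r$ as follows.

- If $r=f(r_1,\dots,r_k)$ with all $r_i\in F$, let $t_r=f(X_{r_1},\dots,X_{r_k})$.
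- Otherwise, obtain $t_r$ from $r$ by replacing each subterm $u$ at depth $d$ with $X_{\mathrm{rep}(u)}$.

No $t_r$ is a variable, so the finite system $\{X_r=t_r\}$ has a unique solution $\rho$, and its values are rational [6]. Put $\hat r=X_r\rho$. Item 2 is immediate. The equations for the elements of $D$ form a subsystem that is solved by those elements, so $\hat r=r$ on $D$.

Each $\hat r$ is $k$-close to $r$ for all $k\le d$, by induction on $k$. In the first case of the definition, apply the induction hypothesis to the $r_i$, and use $\hat r=r$ if $r\in D$. In the second case, the labels at depths less than $d$ are copied from $r$. Subterms in $D$ are preserved there, because their own subterms are their own representatives. This proves item 1, and (1) gives $r\le\hat r$.

**A bounded comodel.** Let $\iota$ be the substitution $X_r\mapsto r$. Since $\equiv$ is a congruence, $t_r\iota\equiv r$. Call a finite atom over the variables $X_r$ *symbolic*, and define
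$$J=\{A\rho\mid A\text{ is symbolic and }A\iota\in\mathit{Gen}\}.$$
The atom $A\rho$ arises from $A\iota$ by finitely many replacements of some $r$ by $\hat r$. Since $r\le\hat r$, we have $J\subseteq\mathit{Ind}$.

To see that $J$ is a comodel, take a symbolic $A$ with $A\iota\in\mathit{Gen}$. Apply the substitution $X_r\mapsto t_r$ to it $h+1$ times, obtaining $A'$. Then $A'\rho=A\rho$ and $A'\iota\in\mathit{Gen}$, and the arguments of $A'$ have no variable at depth at most $h$.

Choose a clause $H\leftarrow\bar B$ of $P$ and a ground $\theta$ with $H\theta=A'\iota$ and $\bar B\theta\subseteq\mathit{Gen}$. Define a substitution $\sigma$ as follows:

- a head variable goes to the subterm of $A'$ at the node where that variable occurs in $H$, which is unique by (S1);
- a local variable $Z$ goes to $X_{\mathrm{rep}(Z\theta)}$.

Read each leaf $n\in D$ of the clause as $X_n$. Both $\iota$ and $\rho$ send this variable to $n$.

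We have $Y\sigma\iota\equiv Y\theta$ for each variable $Y$ of the clause. Hence $\bar B\sigma\iota\subseteq\mathit{Gen}$, and so $\bar B\sigma\rho\subseteq J$.

We also have $H\sigma\rho=A'\rho$. Only the leaves $n\in D$ of $H$ need checking. The corresponding subterm of $A'$ has value $n$ under $\iota$, so all its variables are indexed by elements of $D$. Since $\iota$ and $\rho$ agree on those variables, its value under $\rho$ is $n$ too. Thus $J$ is a comodel, witnessed by clause instances whose local variables have values of the form $\hat r$.

**A finite part.** Let $U_0$ be the set of all subterms of the terms $\hat r$. Let $U_{k+1}$ consist of $U_k$ and all terms $u\tau$, where $u$ is a subterm of a body argument in $P$ and $\tau$ maps its variables into $U_k$. Each $U_k$ is finite and closed under subterms.

Choose levels $\ell(p)\ge1$ that are constant on components and strictly increase from caller to callee along non-recursive calls. Let $J'$ consist of the atoms $p(\bar t)\in J$ whose arguments lie in $U_{\ell(p)}$.

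For such an atom, consider the clause instance constructed above. All its variables have values in $U_{\ell(p)}$, so its non-recursive calls have arguments in $U_{\ell(p)+1}$. By (S2), each argument of a recursive call is a subterm of a head argument or belongs to $U_1$. Hence the body lies in $J'$. So $J'$ is a finite bounded comodel, and it contains the atoms listed in item 3. ∎

## 5 Proof of the dichotomy

The completeness claims of Theorem 3.2 follow from (∗) and Theorem 3.1. If $\Gamma$ is safe, every program in $\mathsf{Lin}(\Gamma)$ is tame. If $\Gamma$ has empty core, every program in $\mathsf{Str}(\Gamma)$ has empty core and is therefore tame.

The answer problem is always in $\Sigma^1_1$. A correct answer is witnessed by proof trees in $P$, together with a finite proof tree in $P\cup C$ for each of their nodes. These data involve countably many terms and can be coded by one function $\mathbb N\to\mathbb N$. Correctness of the code is an arithmetical condition.

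For hardness we use Harel's theorem [11] that the following problem is $\Sigma^1_1$-complete. The input is a finite set $T$ of tiles, relations $\mathit{Hor},\mathit{Ver}\subseteq T^2$, and a tile $t_0$. The question is whether there is a tiling $\tau:\mathbb N^2\to T$ with $\tau(0,j)=t_0$ for infinitely many $j$. Here a tiling must satisfy $\mathit{Hor}(\tau(i,j),\tau(i+1,j))$ and $\mathit{Ver}(\tau(i,j),\tau(i,j+1))$ for all $i,j$.

**Tilings as streams.** Take the letters of $T\cup\{\#\}$ as unary function symbols, so that ground terms are infinite words. Consider a two-tape automaton whose states are $\mathit{init}$, $\mathit{id}$ and the tiles. For tiles $a,b,c$, it has the transitions
$$\mathit{init}\xrightarrow{(\#,\ \#a\#b)}b,\qquad b\xrightarrow{(\#,\ \#c)}c,\qquad b\xrightarrow{(a,\ c)}c\quad\text{if }\mathit{Ver}(a,b)\text{ and }\mathit{Hor}(a,c).$$
It also has $\mathit{id}\xrightarrow{(a,a)}\mathit{id}$ for every letter $a$. Let $L_q$ be the set of pairs of streams read along infinite runs from $q$. Then $L_{\mathit{id}}$ is equality.

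We have $(x,x)\in L_{\mathit{init}}$ exactly when $x=\#\Delta_0\#\Delta_1\#\cdots$, where
$$\Delta_n=\tau(0,n)\,\tau(1,n-1)\cdots\tau(n,0)$$
for a tiling $\tau$. Indeed, the first transition forces $|\Delta_0|=1$. From then on, when the first head has read $i$ tiles of $\Delta_n$, the second has read $i+1$ tiles of $\Delta_{n+1}$, and the state is the last of these. The next transition either checks the next tile of $\Delta_n$ against its upper and right neighbours, or checks that both blocks have ended.

It now suffices to define, within the given class, a predicate $r$ for $L_{\mathit{init}}$ and a predicate $\mathit{rec}_0$ for the streams with infinitely many factors $\#t_0$. The goal $r(X,X),\mathit{rec}_0(X)$ then has a correct answer exactly when the required tiling exists.

Each predicate below is attached to a node of $\Gamma$ and has the arity of that node. We display only the arguments at one or two designated positions. Every other position holds a variable that occurs nowhere else.

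**Recurrence.** In both hard cases the core is nonempty. Concatenating strict threads within the core until a starting position repeats gives a strict closed thread $\alpha_0,\dots,\alpha_m=\alpha_0$. Rotate it so that its first arc is strict.

Take predicates $\mathit{rec}_k$ with designated position $\alpha_k$, where $\mathit{rec}_m=\mathit{rec}_0$. Use the clauses
$$\mathit{rec}_0(aX)\leftarrow\mathit{rec}_1(X)\quad\text{for each letter }a,\qquad \mathit{rec}_k(X)\leftarrow\mathit{rec}_{k+1}(X)\quad\text{for }0<k<m,$$
and the co-fact $\mathit{rec}_0(\#t_0X)$. Then $\mathit{rec}_k(x)\in\mathit{Ind}$ exactly when $\#t_0$ occurs in $x$. Hence $\mathit{rec}_0(x)\in\mathit{Gen}$ exactly when $\#t_0$ occurs in every suffix of $x$.

Each remaining predicate receives a co-fact whose arguments are distinct variables, so all its atoms are in $\mathit{Ind}$.

**Linear recursion, $\Gamma$ not safe.** Take a closed path of length $m$ with two strict returning threads $(\alpha_k)$ and $(\beta_k)$, where $\alpha_k\ne\beta_k$. For each state $q$, take a predicate $r_q$ with designated positions $\alpha_0,\beta_0$.

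For each transition $\delta:q\xrightarrow{(u,v)}q'$, take predicates $r_{\delta,k}$ with designated positions $\alpha_k,\beta_k$, where $r_{\delta,0}=r_q$ and $r_{\delta,m}=r_{q'}$. Add the clauses
$$r_{\delta,k}(u_kX,v_kY)\leftarrow r_{\delta,k+1}(X,Y)\qquad(0\le k<m).$$
Here $u_k=u$ at one chosen strict arc of the first thread, and $u_k$ is empty elsewhere. The words $v_k$ are chosen in the same way along the second thread. The program is in $\mathsf{Lin}(\Gamma)$, and its infinite proofs follow the infinite runs of the automaton. So $r_q$ defines $L_q$.

**Arbitrary recursion, nonempty core.** For each position $\alpha$ of the core, choose another core position $\alpha'$ of the same node. Also choose the first arc $\alpha\to\alpha^+$ of a shortest strict thread from $\alpha$ within the core. Following the chosen arcs from any core position reaches a strict arc in finitely many steps.

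Take predicates $r_q^\alpha$ for the states $q$, and $s_u^\alpha$ for the words $u$ that occur in transitions. Their designated positions are $\alpha$ and $\alpha'$, in this order. Writing $\beta=\alpha^+$ and $\gamma=(\alpha')^+$, add the clauses
$$\begin{aligned}
r_q^\alpha(X,Y)&\leftarrow s_u^\beta(X,Z_1),\ r_{q'}^\beta(Z_1,Z_2),\ s_v^\gamma(Y,Z_2)&&\text{for each }q\xrightarrow{(u,v)}q',\\
s_u^\alpha(uX,Y)&\leftarrow r_{\mathit{id}}^\beta(X,Z),\ r_{\mathit{id}}^\gamma(Y,Z)&&\text{if }\alpha\to\alpha^+\text{ is strict},\\
s_u^\alpha(X,Y)&\leftarrow s_u^\beta(X,Z),\ r_{\mathit{id}}^\gamma(Y,Z)&&\text{otherwise}.
\end{aligned}$$
Each call follows the edge carrying $\alpha\to\beta$ or the edge carrying $\alpha'\to\gamma$, and uses at most that arc. So the program is in $\mathsf{Str}(\Gamma)$.

The atoms $r_q^\alpha(x,y)$ with $(x,y)\in L_q$, together with the atoms $s_u^\alpha(uy,y)$, form a comodel. They are therefore in $\mathit{Gen}$.

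For the converse, write $x=_ny$ if $x$ and $y$ have the same first $n$ letters. We prove by induction on $n$ that, for all $\alpha$, $r_{\mathit{id}}^\alpha(x,y)\in\mathit{Gen}$ implies $x=_ny$. The case $n=0$ is trivial.

Assume the claim for $n$. By induction on the number of chosen arcs from $\alpha$ to a strict one, the last two clauses show that $s_u^\alpha(x,y)\in\mathit{Gen}$ implies $x=ux'$ with $x'=_ny$. Now suppose $r_{\mathit{id}}^\alpha(x,y)\in\mathit{Gen}$. The first clause gives a letter $a$ and streams such that
$$x=ax',\qquad y=ay',\qquad x'=_nz_1=_nz_2=_ny'.$$
Hence $x=_{n+1}y$.

It follows that $r_{\mathit{id}}^\alpha$ defines equality, and that $s_u^\alpha(x,y)$ holds only if $x=uy$. So each true atom $r_q^\alpha(x,y)$ yields a transition $q\xrightarrow{(u,v)}q'$ and a true atom $r_{q'}^\beta(x',y')$ with $x=ux'$ and $y=vy'$. All transition words are nonempty, so iterating gives $(x,y)\in L_q$. Thus $r_{\mathit{init}}^\alpha$ defines $L_{\mathit{init}}$, which completes the proof of Theorem 3.2. ∎

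**The other restrictions.** Theorem 3.2 shows that safety cannot be removed from the definition of tameness. Neither can any of the other requirements. Give each of the following programs the single co-fact `p(X)`.

```
(a)  p(X) :- p(s(X)).

(b)  p(X) :- next(X,Y), p(Y).
     next(X,s(X)).

(c)  p(X) :- eq(s(X),Y), p(Y).
     eq(z,z).
     eq(s(X),s(Y)) :- eq(X,Z), eq(Z,Y).
```

In each program `p(z)` is true, but a bounded comodel containing it contains `p(sⁿ(z))` for all $n$. So resolution does not succeed on `p(z)`. Program (a), which is taken from [3, 8], violates (S2). Program (b) violates only (S1). Program (c) is structural and safe, but its last clause has two recursive calls to the wide predicate `eq`.

## 6 Conclusion

For tame programs, we have strengthened the soundness theorem of [1] to soundness and completeness with respect to the same declarative semantics. For each class $\mathsf{Lin}(\Gamma)$ or $\mathsf{Str}(\Gamma)$, a polynomial-time test on $\Gamma$ decides whether resolution is complete or no sound semi-decision procedure is.

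The closest earlier result is the characterization by finite comodels in [8], whose general theory is developed in [7]. We use it as Theorem 2.1. Our contribution is to show when finite comodels exist, and to classify the cases where they need not. A different response to incompleteness is to strengthen the calculus with richer coinductive hypotheses [4, 10].

Size-change graphs, and their analysis through idempotents and Ramsey's theorem, come from termination analysis [12]. Decomposable relations are also known as recognizable or monadically decomposable relations [16]. Theorem 4.2 is in the spirit of Rabin's theorem that a nonempty regular tree language contains a regular tree [13].

Charatonik et al. [5] proved that uniform Horn programs with nested fixed points define regular sets of trees. Regularity of the semantics alone does not make resolution complete, as program (a) shows. The high undecidability of two-tape automata on infinite words is also known [9]. Sect. 5 adds that such automata can be simulated within every diagram that fails the relevant test, in the branching case without passing two head arguments to the same call.

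Our results concern the nondeterministic rules of [1], so an implementation must search fairly to benefit from them. We make no claim about termination on false goals. The classification covers only structural programs. Extending it to recursive calls that build terms, or to diagrams that record how far an argument descends, remains open.

## References

1. D. Ancona, F. Dagnino, E. Zucca. Extending coinductive logic programming with co-facts. *CoALP-Ty'16*, EPTCS, 2017. arXiv:1709.04901.
2. D. Ancona, F. Dagnino, E. Zucca. Generalizing inference systems by coaxioms. *ESOP 2017*, LNCS 10201, 29–55.
3. D. Ancona, A. Dovier. A theoretical perspective of coinductive logic programming. *Fundamenta Informaticae* 140(3–4), 221–246, 2015.
4. H. Basold, E. Komendantskaya, Y. Li. Coinduction in uniform: foundations for corecursive proof search with Horn clauses. *ESOP 2019*. arXiv:1811.07644.
5. W. Charatonik, D. McAllester, D. Niwiński, A. Podelski, I. Walukiewicz. The Horn mu-calculus. *LICS 1998*, 58–69.
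6. B. Courcelle. Fundamental properties of infinite trees. *Theoretical Computer Science* 25, 95–169, 1983.
7. F. Dagnino. Foundations of regular coinduction. *Logical Methods in Computer Science* 17(4), 2021.
8. F. Dagnino, D. Ancona, E. Zucca. Flexible coinductive logic programming. *Theory and Practice of Logic Programming* 20(6), 2020. arXiv:2008.02140.
9. O. Finkel. Three applications to rational relations of the high undecidability of the infinite Post correspondence problem in a regular ω-language. arXiv:1107.5886, 2011.
10. P. Fu, E. Komendantskaya, T. Schrijvers, A. Pond. Proof relevant corecursive resolution. *FLOPS 2016*. arXiv:1511.09394.
11. D. Harel. Recurring dominoes: making the highly undecidable highly understandable. *Annals of Discrete Mathematics* 24, 51–72, 1985.
12. C. S. Lee, N. D. Jones, A. M. Ben-Amram. The size-change principle for program termination. *POPL 2001*, 81–92.
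13. M. O. Rabin. *Automata on Infinite Objects and Church's Problem*. American Mathematical Society, 1972.
14. I. Simon. Factorization forests of finite height. *Theoretical Computer Science* 72, 65–94, 1990.
15. L. Simon, A. Mallya, A. Bansal, G. Gupta. Coinductive logic programming. *ICLP 2006*, LNCS 4079, 330–345.
16. M. Veanes, N. Bjørner, L. Nachmanson, S. Bereg. Monadic decomposition. *Journal of the ACM* 64(2), 2017.

## A Proof of Theorem 2.1

Suppose $\theta$ is computed. Extend it to a ground substitution, defined on all variables of the derivation, that solves the final set of equations. It then solves every set of equations in the derivation.

Let $J$ consist of the atoms $A\theta$ with $A$ selected by (co-step). An atom selected by (co-hyp) has the same instance as a hypothesis, so its instance is in $J$ too. Hence $J$ is a finite comodel containing $G\theta$. By induction on the derivation, the instance of every goal lies in $\mathit{Ind}$. For (co-hyp) this is soundness of SLD resolution, and for (co-step) it is closure of $\mathit{Ind}$ under the clauses. So $J$ is bounded.

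Conversely, let $J$ be a finite bounded comodel. Let $\theta$ be a ground substitution that solves $E$, with $G\theta\cup S\theta\subseteq J$. We show that $S\vdash\langle G\,\Box\,E\rangle\Rightarrow E'$ for some $E'$ solved by an extension of $\theta$. The proof is by lexicographic induction on $(|J\setminus S\theta|,|G|)$.

If $G$ is empty, use (co-empty). Otherwise select an atom $A$ of $G$.

- If $A\theta\in S\theta$, use (co-hyp). Following a finite proof tree of $A\theta$ in $P\cup C$ gives the SLD derivation and the extension of $\theta$.
- Otherwise, choose a clause instance of $P$ with head $A\theta$ and body in $J$. Extend $\theta$ to a fresh copy of the clause and use (co-step). The induction hypothesis applies to the body, because $A\theta$ has been added to $S\theta$.

In both cases, the induction hypothesis applies to the remaining goal, which is shorter. Taking $S=\emptyset$ completes the proof. ∎
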